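# Output Feedback Based on a Multiscale Bank of High-Gain Observers: Optimal-Order Performance Recovery Under Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies output feedback for nonlinear systems of order $n\ge2$ in canonical form, with an unknown locally Lipschitz nonlinearity and measurement noise of amplitude $\bar\nu$. Esfandiari and Shakarami proved that a bank of high-gain observers keeps such a loop bounded if the noise is small and the high-gain parameter $\epsilon$ lies in a window bounded away from zero. A different bank is proposed here, designed from bounds on the size and Lipschitz constant of the dynamics on a compact set. From compact subsets of the region of attraction, it keeps the loop bounded for all sufficiently small $\epsilon$ and $\bar\nu$, with no relation between the two. On bounded time intervals it recovers the state feedback trajectory up to $O(\epsilon\ln(1/\epsilon)+\bar\nu^{\rho})$, where $\rho=2/3$ for $n=2$ and $\rho=1/(n-1)$ for $n\ge3$. The bound holds for all time when the target is an equilibrium with a Hurwitz linearization. No causal controller has a better exponent. For $n\ge3$ this is proved for each control-affine plant with a nonvanishing $C^1$ input gain whose feedback depends on the last state, even if the model and $\bar\nu$ are known. For $n=2$ it is proved in the worst case over a family of Lipschitz plants. On a tracking example, the earlier bank has error at least of order $\bar\nu^{1/n}$ for every choice of $\epsilon$ and of its adaptation gain.

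## I. Introduction

Many control laws require the whole state, although only a noisy output is measured. The usual remedy is to replace the state by an estimate. One then needs to know how much noise the loop tolerates and how closely it follows the state feedback design.

High-gain observers (HGOs) settle this question when there is no noise. With a saturated controller, they recover the state feedback trajectories as their parameter $\epsilon$ tends to zero [2], [3]. Their transient peaks have been reduced by nested saturations [4], time-varying gains [5], and multiple high-gain observers (MHGO) combined by recursive least squares [6]. Banks with different gains or orders, governed by a switching rule, are studied in [7], [8].

With noise of amplitude $\bar\nu$, the error bound of an HGO of order $n$ has the form $\epsilon+\bar\nu/\epsilon^{n-1}$, which is at best of order $\bar\nu^{1/n}$ [9]. For switched and nonlinear gains, boundedness, ultimate boundedness and closeness of trajectories are established in [10], [11], with the gain restricted by the noise level. For linear systems, noise affects the tracking error less than the estimation error [12]. The starting point of this paper is Theorem 1 of [1]. It shows that the MHGO-based loop is bounded for $\bar\nu\le\bar\nu^*$ and $\epsilon\in[\epsilon_1^*,\epsilon_2^*]$. To my knowledge, the best rate at which trajectories can be recovered under noise has not been determined.

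The open-loop problem is better understood. For signals with a bounded $n$th derivative, sliding-mode differentiators attain the order $\bar\nu^{1/n}$ without knowing $\bar\nu$ [13], and Seeber and Haimovich recently constructed optimal exact differentiators of every order [14]. A bound on one more derivative improves the accuracy [13]. This cannot be applied directly in a feedback loop, because the extra derivative contains $\dot u$, which is generated by the noisy estimate itself.

This paper shows that the order $\bar\nu^{1/n}$ is not the limit in closed loop, and it determines the limit. The contributions are as follows.

- The lower limit $\epsilon_1^*$ of [1] is removed by using a different bank. No additional smoothness is assumed, and the controller need not be globally bounded (Theorem 1).
- For small $\epsilon$ and $\bar\nu$, trajectories are recovered on bounded intervals with error $O(\epsilon\ln(1/\epsilon)+\bar\nu^\rho)$, where
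$$\rho=\min\Big\{\frac1{n-1},\frac2{n+1}\Big\}>\frac1n .$$
- No causal controller improves this exponent. For $n\ge3$ this holds for each nondegenerate control-affine loop (Theorem 2). For $n=2$ it holds over a family of plants (Proposition 1).
- At distance $d$ from an exponentially repelling boundary, noise of order $d^{1/\rho}$ is tolerated (Corollary 1). For $n\ge3$ an example shows that this order is optimal (Proposition 2).
- On a tracking example, the observer of [1] cannot do better than order $\bar\nu^{1/n}$ (Proposition 3).

The construction combines three existing ideas: an extended observer state [15], a gain that is lowered after the transient [10], and the comparison of estimates at neighboring scales, as in Lepski's method [16]. The main step in the analysis is to take as extended state the value of $f$ under the *ideal* control. The remaining mismatch is absorbed by a small-gain argument, so no bound on $\dot u$ is needed. The general lower bounds use the standard device of indistinguishable measurements, as in [14].

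Section II states the problem and Section III describes the observers. Section IV analyzes the closed loop. Section V gives the lower bounds and comparisons, and Section VI concludes.

## II. System Description and Problem Formulation

Consider the plant
$$\dot x=Ax+Bf(x,u),\qquad y=x_1+\nu(t),\tag{1}$$
where $x\in\mathbb R^n$, $n\ge2$, $A$ is the upper shift matrix, and $B=[0\ \cdots\ 0\ 1]^T$. The noise is measurable with $|\nu(t)|\le\bar\nu$. A state feedback controller
$$u=g(x,\theta),\qquad\dot\theta=h(x,\theta)\tag{2}$$
is given. Put $\chi=(x,\theta)$ and
$$F(\chi,\xi)=\big(Ax+Bf(x,g(\xi,\theta)),\ h(\xi,\theta)\big),\qquad F_r(\chi)=F(\chi,x).$$
When (2) is driven by an estimate $\hat x^o$, the loop is $\dot\chi=F(\chi,\hat x^o)$. The reference trajectory $\chi_r=(x_r,\theta_r)$ solves $\dot\chi_r=F_r(\chi_r)$ with $\chi_r(0)=\chi(0)$.

**Assumption 1.** The functions $f,g,h$ are locally Lipschitz. A compact positively invariant set $\Sigma$ is asymptotically stable for $\dot\chi_r=F_r(\chi_r)$, with region of attraction $\mathcal S$.

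By the converse Lyapunov theorem [17], there is a smooth $V:\mathcal S\to[0,\infty)$ that vanishes exactly on $\Sigma$, has compact sublevel sets, and satisfies
$$\nabla V\cdot F_r\le-V.\tag{3}$$

The observer is designed for a compact set $\Omega$ of values of $\chi$. It uses only two numbers $R,L\ge1$ such that, for $\chi,\chi'\in\Omega$ and $\|\xi\|\le R$,
$$\begin{gathered}\|x\|\le R,\qquad\|F(\chi,\xi)\|\le L,\qquad\|F(\chi,\xi)-F_r(\chi)\|\le L\|x-\xi\|,\\ \|F_r(\chi)-F_r(\chi')\|\le L\|\chi-\chi'\|.\end{gathered}\tag{4}$$
Such numbers exist for every compact $\Omega$.

Throughout, $C$ and $k$ denote positive constants that may change from line to line. They may depend on the system, the compact sets and the fixed design constants. They never depend on $\epsilon$, $\bar\nu$, the noise signal, or the margin $d$ introduced below. The Euclidean projection onto the ball of radius $m$ about the origin is denoted by $\operatorname{sat}_m$. It is nonexpansive.

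## III. Observation Structure

### A. High-Gain Observers with a Common Gain

The model-free HGO of order $n$ is
$$\dot{\hat x}=A\hat x+[\,l_1/\epsilon\ \cdots\ l_n/\epsilon^n\,]^T(y-\hat x_1),\tag{5}$$
where $s^n+l_1s^{n-1}+\dots+l_n$ is Hurwitz and $\epsilon\in(0,1]$. The MHGO of [1] runs several copies of (5) from different initial states. Let $\hat x$ be the last copy, and let the columns of $E$ be its differences from the others. With $E_1$ the first row of $E$, the estimate is
$$\hat x^o=\hat x-E\hat\beta,\quad\dot{\hat\beta}=-\Gamma E_1^T(y-\hat x^o_1),\quad\dot\Gamma=-\Gamma E_1^TE_1\Gamma,\quad\Gamma(0)=\gamma I.\tag{6}$$

Here $E$ decays exponentially and $0<\Gamma\le\gamma I$. If $y$ is bounded, then $\hat\beta$ solves a linear equation with integrable coefficients and integrable forcing. Hence $\hat\beta$ is bounded and $\hat x^o-\hat x\to0$. This bank therefore has the steady-state behavior of a single HGO.

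### B. Multiscale Bank of High-Gain Observers

Let $\bar A$ be the upper shift matrix of size $n+1$, and let $B_1,\dots,B_{n+1}$ be the unit vectors of $\mathbb R^{n+1}$. Choose $\kappa$ such that $A_o=\bar A-\kappa B_1^T$ is Hurwitz. Let $P$ solve $A_o^TP+PA_o=-I$, and set
$$\lambda=\frac1{4\|P\|},\qquad a=\frac{\lambda}{2n},\qquad D(s)=\operatorname{diag}(1,s,\dots,s^n).$$
For $0<\epsilon\le\sigma\le1/8$, define
$$N=\lfloor\log_2(\sigma/\epsilon)\rfloor,\qquad T_0=\frac{n+2}{\lambda}\,\epsilon\ln\frac1\epsilon,\qquad r(t)=\epsilon+a\max\{t-T_0,0\},$$
$$\sigma_j=2^j\epsilon,\qquad\epsilon_j(t)=\min\{r(t),\sigma_j\},\qquad j=0,\dots,N.$$
All observers have the same gain until time $T_0$. The gains then decrease together, and observer $j$ stops at the time scale $\sigma_j$. The observers are
$$\dot z^j=\bar Az^j+\epsilon_j^{-1}D(\epsilon_j)^{-1}\kappa\,(y-z^j_1),\qquad z^j(0)\in\mathcal S_2,\tag{7}$$
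where $\mathcal S_2\subset\mathbb R^{n+1}$ is an arbitrary compact set. Let $\hat x^j$ consist of the first $n$ components of $z^j$. The final estimate is
$$\hat x^o=\operatorname{sat}_R\Big(\hat x^N+\sum_{j=0}^{N-1}\operatorname{sat}_{M\sigma_j^2}\big(\hat x^j-\hat x^{j+1}\big)\Big).\tag{8}$$

The following lemma is used to choose $M$ and $\sigma$. Write $\Lambda=\operatorname{diag}(0,1,\dots,n)$.

**Lemma 1.** *There is $K\ge1$, depending only on $\kappa$, such that for $s=\epsilon_j(t)$ the solutions of $s\dot\eta=(A_o+\dot s\Lambda)\eta+p(t)$ have the following properties.*

*(a) If $p=0$, then $\|\eta(t)\|\le K\|\eta(t_0)\|\exp\big(-\lambda\int_{t_0}^t dt'/s(t')\big)$.*

*(b) Let $q\ge0$ be absolutely continuous with $s\dot q\ge-\lambda q/2$. If $\eta(t_0)=0$ and $\|p\|\le q$ on $[t_0,t_1]$, then $\|\eta\|\le Kq$ on $[t_0,t_1]$.*

*(c) If $p$ is bounded, then $\eta$ is bounded and $\limsup\|\eta\|\le K\limsup\|p\|$.*

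*Proof:* Let $W=(\eta^TP\eta)^{1/2}$. Since $0\le\dot s\le a$, we have $2\dot s\|P\Lambda\|\le1/4$. Hence, almost everywhere,
$$s\dot W\le-\lambda W+\|P\|^{1/2}\|p\|.$$
This gives (a). In case (b), the function $Z=W-2\|P\|^{1/2}q/\lambda$ satisfies $s\dot Z\le-\lambda Z$ and $Z(t_0)\le0$, so $Z\le0$. Part (c) follows by superposition of (a) and (b), with $q$ constant and $t_0$ arbitrarily large. ∎

From now on, *designed for $\Omega$* means that $R$ and $L$ satisfy (4) and that $M$ and $\sigma$ are fixed with
$$M\ge5KL^2,\qquad\sigma\le\frac1{8KL}.\tag{9}$$

*Remark 1:* A saturation multiplies its argument by a scalar in $[0,1]$. The argument of $\operatorname{sat}_R$ in (8) is therefore a combination of the $\hat x^j$ with weights summing to one, as in (6). Each faster observer may correct its slower neighbor only by an amount that the neighbor's lag could explain. The design does not use $\bar\nu$.

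## IV. Robustness Analysis of the Bank in Feedback Control

Close the loop with $u=g(\hat x^o,\theta)$ and $\dot\theta=h(\hat x^o,\theta)$, where $\hat x^o$ is given by (8). The right-hand side is locally Lipschitz in the state and measurable in time, so there is a unique maximal solution. Put $e=x-\hat x^o$ and
$$\phi(\chi)=f(x,g(x,\theta)),\qquad w=f(x,u)-\phi(\chi),\qquad v=\frac d{dt}\phi(\chi(t)).$$
The function $\phi$ is a component of $F_r$. By (4), as long as $\chi\in\Omega$, the signal $\phi(\chi(t))$ is Lipschitz and
$$\|e\|\le2R,\qquad|w|\le L\|e\|,\qquad|v|\le L\|\dot\chi\|\le L^2\quad\text{a.e.}\tag{10}$$

The extended state $X=(x,\phi(\chi))$ obeys $\dot X=\bar AX+B_nw+B_{n+1}v$. With $s=\epsilon_j(t)$, the scaled error $\eta^j=D(s)(X-z^j)$ satisfies
$$s\dot\eta^j=(A_o+\dot s\Lambda)\eta^j-\kappa\nu+s^nB_nw+s^{n+1}B_{n+1}v.\tag{11}$$
The linear map that takes $\eta^j$ to $x-\hat x^j$ has norm at most $s^{1-n}$. By Lemma 1, the $z^j$ stay bounded while $\chi\in\Omega$, so the solution cannot cease to exist before $\chi$ leaves $\Omega$.

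Define
$$\mu=\bar\nu+\epsilon^n,\qquad\omega(t)=\frac{\mu}{r(t)^{n-1}}+\mu^{2/(n+1)},\qquad\Delta=\epsilon\ln\frac1\epsilon+\bar\nu^\rho .$$

**Lemma 2.** *Let the bank be designed for $\Omega$, and let $\mu\le1$. If $\chi(t)\in\Omega$ on $[0,t_1]$, then*
$$\|e(t)\|\le C\omega(t)\qquad\text{for }T_0\le t\le t_1.\tag{12}$$
*Moreover, for each $\alpha>0$ and every $t\ge0$,*
$$\int_0^{t_1}\exp(-\alpha|t-t'|)\,\|e(t')\|\,dt'\le C_\alpha\Delta.\tag{13}$$
*The constants do not depend on $t_1$.*

*Proof:* For (12), assume $t_1\ge T_0$ and let $Y$ be the maximum of $\|e\|/\omega$ on $[T_0,t_1]$. We first bound the individual errors and then combine them.

Regard $\nu,w,v$ as given signals. By linearity of (11),
$$x-\hat x^j=e^j_{\rm in}+e^j_v+e^j_\nu+e^j_w .$$
The first term is the free response. The others are the responses from zero initial state to, respectively,
$$s^{n+1}B_{n+1}v,\qquad-\kappa\nu+s^nB_nw\,\mathbf 1_{t\le T_0},\qquad s^nB_nw\,\mathbf 1_{t>T_0}.$$
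On $[T_0,t_1]$ the four terms are bounded as follows.

1. We have $\|\eta^j(0)\|\le C$ and $\exp(-\lambda T_0/\epsilon)=\epsilon^{n+2}$. Lemma 1(a) gives $\|e^j_{\rm in}\|\le C\epsilon^3$. Since $N+1\le2^N\le1/\epsilon$, it follows that $\sum_j\|e^j_{\rm in}\|\le C\epsilon^2$.

2. Lemma 1(b) with $q=L^2s^{n+1}$ gives $\|e^j_v\|\le KL^2\sigma_j^2$. By (9), $\|e_v^{j+1}-e_v^j\|\le M\sigma_j^2$.

3. The forcing of $e_\nu^j$ is at most $\|\kappa\|\bar\nu+2RL\epsilon^n\le C\mu$. Hence $\|e^j_\nu\|\le C\mu\,\epsilon_j^{1-n}$. If $\sigma_j\ge r(t)$, observers $j$ and $j+1$ have had identical gains up to time $t$, so $e_\nu^j(t)=e_\nu^{j+1}(t)$. Otherwise $\epsilon_{j+1}(t)\ge\epsilon_j(t)=\sigma_j$. In both cases
$$\|e_\nu^{j+1}-e_\nu^j\|\le C\mu\sigma_j^{1-n}.$$
Also $\|e_\nu^N\|\le C\omega$, because $\sigma_N>\sigma/2$ and $\mu\le\mu^{2/(n+1)}$.

4. The forcing of $e_w^j$ is at most $q=LYs^n\omega$. Since $\dot s\ge0$ and $s\le r$,
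$$s\dot q\ge-(n-1)a\frac sr\,q\ge-\frac\lambda2q.$$
Lemma 1(b) with $t_0=T_0$ gives $\|e_w^j\|\le KLY\sigma_j\omega$. From $\sum_j\sigma_j\le2\sigma$ and (9), we obtain $2\sum_j\|e_w^j\|\le Y\omega/2$.

For vectors $\xi_1,\xi_2,\xi_3$ with $\|\xi_1\|\le m$, nonexpansiveness gives
$$\|\operatorname{sat}_m(\xi_1+\xi_2+\xi_3)-\xi_1\|\le\min\{2m,\|\xi_2\|\}+\|\xi_3\|.$$
Apply this to the $j$th term of (8), with $\xi_1=e_v^{j+1}-e_v^j$ and $\xi_2=e_\nu^{j+1}-e_\nu^j$. The vectors $\xi_1$ sum to $e_v^N-e_v^0$, which cancels the lag $e_v^N$ of the slowest observer. The outer saturation does not increase the error, since $\|x\|\le R$. Therefore
$$\|e\|\le\|e_v^0\|+\|e_\nu^N\|+\sum_{j<N}\min\{2M\sigma_j^2,\ C\mu\sigma_j^{1-n}\}+2\sum_{j\le N}\big(\|e^j_{\rm in}\|+\|e^j_w\|\big).$$

In the sum of minima, use the first entry when $\sigma_j\le\mu^{1/(n+1)}$ and the second otherwise. This produces two geometric series, each at most $C\mu^{2/(n+1)}$. Since also $\epsilon^2\le\mu^{2/(n+1)}$, we get $\|e\|\le(C+Y/2)\omega$. Thus $Y\le2C$, which proves (12).

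For (13), let $\tau=\mu^{1/(n-1)}\le1$. Use $\|e\|\le2R$ up to time $T_0+\tau$, and (12) afterwards. The integral of $\|e\|$ over any subinterval of $[0,t_1]$ of length at most one is bounded by
$$2R(T_0+\tau)+C\mu\int_\tau^2t^{1-n}dt+C\mu^{2/(n+1)}.$$
The middle term is at most $C\tau$ if $n\ge3$, and at most $C\mu\ln(2/\mu)\le C\mu^{2/3}$ if $n=2$. Because $n\rho>1$, we have $\mu^\rho\le\bar\nu^\rho+\epsilon$. The whole expression is thus at most $C\Delta$. Summing over unit intervals with exponential weights proves (13). ∎

The main result can now be stated.

**Theorem 1.** *Let Assumption 1 hold, let $c>0$, and let the bank be designed for $\Omega=\{V\le c\}$. There is $k>0$ such that, whenever $0<d\le c$, $V(\chi(0))\le c-d$, $0<\epsilon\le\sigma$, and*
$$\epsilon\ln(1/\epsilon)+\bar\nu^{1/(n-1)}\le kd,\tag{14}$$
*the following statements hold.*

*(i) The solution exists and is bounded for all $t\ge0$, and $\chi(t)\in\Omega$. The bounds on $\chi$, $u$ and $\hat x^o$ are independent of $\epsilon$.*

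*(ii) Inequality (12) holds for all $t\ge T_0$, and $\limsup_{t\to\infty}V(\chi(t))\le C\mu^{2/(n+1)}$.*

*(iii) For each finite $T$,*
$$\sup_{0\le t\le T}\|\chi(t)-\chi_r(t)\|\le C_T\big(\epsilon\ln(1/\epsilon)+\bar\nu^\rho\big).\tag{15}$$

*(iv) Suppose that $\Sigma=\{0\}$ and that $F_r$ is $C^1$ near the origin with a Hurwitz Jacobian at the origin. Then (15) also holds for $T=\infty$. If, in addition, $\sigma$ is below a threshold depending only on $K$, $L$ and that Jacobian, then $\limsup\|\chi(t)\|\le C\bar\nu/\epsilon^{n-1}$. In that case $\chi(t)\to0$ when there is no noise.*

*In particular, for every compact $\mathcal S_1\subset\mathcal S$ there are a design and constants $\bar\nu^*,\epsilon^*>0$ such that these conclusions hold for all $\chi(0)\in\mathcal S_1$, all $\bar\nu\le\bar\nu^*$ and all $\epsilon\in(0,\epsilon^*]$.*

*Proof:* Let $\ell=L\max_\Omega\|\nabla V\|$. While $\chi\in\Omega$, (3) and (4) give
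$$\dot V\le-V+\ell\|e\|.\tag{16}$$
By (14), $\tau=\mu^{1/(n-1)}\le\bar\nu^{1/(n-1)}+\epsilon\le kd$. For small $k$ we therefore have $\mu\le1$, and the constant term of (12) contributes at most $c/4$ to $\ell\|e\|$. The decaying term contributes at most $c/4$ for $t\ge T_1:=T_0+C_1\tau$, where $C_1$ is a sufficiently large constant independent of $k$.

Since $T_1\le Ckd$, we may reduce $k$ so that $2R\ell T_1\le d/2$. As long as $\chi\in\Omega$, inequality (16) then gives $V\le c-d/2$ up to time $T_1$, and $\dot V\le-V+c/2$ afterwards. Hence $V\le c-d/2$ throughout, and $\chi$ cannot leave $\Omega$. This proves (i).

Part (ii) follows from Lemma 2, (16) and $r(t)\to\infty$.

Both $\chi$ and $\chi_r$ remain in $\Omega$. By (4) and Gronwall's inequality,
$$\|\chi(t)-\chi_r(t)\|\le L\exp(Lt)\int_0^t\|e(t')\|dt'.$$
Together with (13), this proves (iii).

For (iv), let $P_1$ solve the Lyapunov equation of the Jacobian with right-hand side $-I$. Choose a ball $\mathcal B$ about the origin on which
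$$P_1\frac{\partial F_r}{\partial\chi}+\frac{\partial F_r}{\partial\chi}^{T}P_1\le-\frac12I.$$
By (16) and (13), $V(\chi(t))\le c\exp(-t)+C\Delta$. Also $V(\chi_r(t))\le c\exp(-t)$. For small $k$, both trajectories thus lie in $\mathcal B$ after a fixed time $T_2$. From then on, $Z=\|P_1^{1/2}(\chi-\chi_r)\|$ satisfies
$$\dot Z\le-\frac{Z}{4\|P_1\|}+\|P_1\|^{1/2}L\|e\|.$$
Part (iii) at time $T_2$, together with (13), gives $Z\le C\Delta$ for all later times.

Let $\bar e=\limsup\|e\|$. The same inequality gives $\limsup\|\chi\|\le C_2\bar e$, where $C_2$ depends only on $P_1$ and $L$. Since $F_r(0)=0$, we have $|v|\le L^2(\|\chi\|+\|e\|)$. Also, (8) implies $\|e\|\le2\sum_j\|x-\hat x^j\|$. Applying Lemma 1(c) to (11) and summing over $j$ yields
$$\bar e\le4K\|\kappa\|\bar\nu\epsilon^{1-n}+4KL^2(C_2+2)\sigma\bar e.$$
If $\sigma\le1/(8KL^2(C_2+2))$, the last term is absorbed, and (iv) follows.

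For the final assertion, take $c=1+\max_{\mathcal S_1}V$ and $d=1$. ∎

The constant $k$ in (14) may deteriorate as $\Omega$ approaches the boundary of $\mathcal S$. The next result allows $\Omega$ to reach that boundary, provided it is exponentially repelling.

**Corollary 1.** *Let Assumption 1 hold, and let the bank be designed for a compact set $\Omega=\{b_1\ge0,\dots,b_m\ge0\}$, where the $b_i$ are $C^1$. Suppose there are $\alpha,d_0>0$ such that $\nabla b_i\cdot F_r\ge\alpha b_i$ at all points of $\Omega$ where $b_i\le d_0$. There is $k>0$ such that the solution is bounded and $\chi$ remains in $\Omega$ whenever*
$$0<d\le d_0,\qquad\min_ib_i(\chi(0))\ge d,\qquad\Delta\le kd.$$

*Proof:* For small $k$ we have $\mu\le1$. Suppose that $t_1$ is the first time at which some $b_i$ vanishes. Let $t_0<t_1$ be the last time at which this $b_i$ equals $d$. On $[t_0,t_1]$ we have $\dot b_i\ge\alpha b_i-C\|e\|$. By (13),
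$$0\ge d-C\int_{t_0}^{t_1}\exp(-\alpha(t-t_0))\|e(t)\|dt\ge d-C\Delta.$$
This is impossible for small $k$. ∎

## V. Lower Bounds and Comparative Examples

The comparisons in this section are analytical. A *causal controller* is any map from outputs $y$ to locally bounded measurable inputs $u$ such that $u$ on $[0,t]$ is determined by $y$ on $[0,t]$. It may depend on $\bar\nu$ and need not contain an observer.

A *run* on $[0,t]$ is a solution of the plant equation under the input produced from some $y$ with $|y-x_1|\le\bar\nu$ on $[0,t]$. The *recovery error* $\mathcal E_T$ is the supremum of $\|x(t)-x_r(t)\|$ over $t\le T$ and over all runs on $[0,t]$ from the specified initial states. It is set to infinity if the noise-free loop has no solution on $[0,T]$.

### A. A Lower Bound for Control-Affine Plants

**Theorem 2.** *Let Assumption 1 hold with $f(x,u)=f_1(x)+f_2(x)u$, where $f_2$ is $C^1$. Let $\chi^\pm=(x^\pm,\theta_0)\in\mathcal S$ differ only in $x_n$, and suppose that $f_2(x^\pm)\ne0$ and $g(\chi^+)\ne g(\chi^-)$. For each $T>0$ there are $k,\bar\nu_0>0$ such that, for $0<\bar\nu\le\bar\nu_0$, every causal controller satisfies*
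$$\mathcal E_T\ge k\bar\nu^{1/(n-1)}$$
*on these two initial states. The controller may know $f$, $g$ and $h$.*

*Proof:* Choose closed balls of radius at most one about $x^\pm$ on which $f_2\ne0$. Put
$$R_1=1+\max|x_n^\pm|,\qquad\tau=(\bar\nu/R_1)^{1/(n-1)},\qquad y_0(t)=\sum_{i=1}^{n-1}x_i^\pm\frac{t^{i-1}}{(i-1)!}.$$
The polynomial $y_0$ is the same for both signs. Take $\bar\nu_0$ small enough that $\tau\le T$. We may assume $\mathcal E_T\le\tau$.

Let $u$ be the controller's response to $y_0$. Fix a sign, and let $x$ be the solution from $x^\pm$ under $u$. While $t\le\tau$ and $x$ stays in its ball, Taylor's formula gives $|x_1-y_0|\le R_1t^{n-1}\le\bar\nu$. So $x$ is a run, and $\|x-x_r\|\le\mathcal E_T\le\tau$. It follows that $\|x-x^\pm\|\le C\tau$. For small $\bar\nu$, the solution therefore stays in the ball on all of $[0,\tau]$.

On this ball define
$$\Psi(x)=\int_{x_n^\pm}^{x_n}\frac{d\xi}{f_2(x_1,\dots,x_{n-1},\xi)},\qquad G=\frac{f_1}{f_2}+\sum_{i<n}x_{i+1}\frac{\partial\Psi}{\partial x_i}.$$
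The function $\Psi$ is Lipschitz, $G$ is continuous, and $\dot\Psi=u+G(x)$ along any solution of the plant. Integrate this identity along $x$ and along $x_r$, and subtract. Both trajectories stay within $C\tau$ of $x^\pm$, and the reference input is continuous. Hence
$$\Big|\int_0^\tau u\,dt-\tau g(\chi^\pm)\Big|\le C\mathcal E_T+o(\tau),$$
where $o(\tau)$ is uniform over controllers. The input is the same for both signs, so
$$\tau|g(\chi^+)-g(\chi^-)|\le2C\mathcal E_T+o(\tau).$$
This proves the claim. ∎

For these plants and $n\ge3$, every sufficiently small $\epsilon$ thus brings the bank within a constant factor of the best controller that knows the model and the noise level.

### B. Example 1: An Uncertain Second-Order Plant

**Proposition 1.** *For $n=2$ there are a static feedback $g$, an initial state, and plants $f_\delta$, $0\le\delta\le\delta_0$, to which Theorem 1(i)–(iii) applies with one design and common constants. For every small $\bar\nu>0$, each causal controller that does not depend on $\delta$ has $\mathcal E_1\ge k\bar\nu^{2/3}$ for one of these plants.*

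*Proof:* Let $\zeta:\mathbb R^2\to[0,1]$ be smooth, supported in $[-4,-1]\times[1/2,3/2]$, and equal to one near $[-3,-2]\times\{1\}$. Define $f_0=u$ and, for $\delta>0$,
$$\Phi(x_1)=\delta^2\sin\frac{x_1+3}\delta,\qquad f_\delta=u+\zeta(x)\Phi'(x_1).$$
Take
$$g=-(1-\zeta)(x_1+x_2)+\zeta|x_2-1|.$$

For $\delta\le1/4$, state feedback gives
$$\tfrac12\tfrac d{dt}\|x\|^2\le-(1-\zeta)x_2^2-\zeta x_2/4.$$
By LaSalle's principle, the origin is globally asymptotically stable. The constants in (4) are uniform in $\delta$. The difference $f_\delta-f_0$ is $O(\delta)$ and is supported in a fixed compact set away from the origin. So if $V$ satisfies (3) for $f_0$, then $V^2$ satisfies (3) for all small $\delta$. This proves the first assertion.

We next compare the reference trajectories from $x(0)=(-3,1)$. For $f_0$ the reference is $(t-3,1)$. Along the reference of $f_\delta$, put $p=x_2-1$ and $q=p-\Phi(x_1)$. While $\zeta=1$,
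$$\dot q=|p|-\Phi'p\in\big[\,|p|/2,\ 2|p|\,\big],\qquad q(0)=0.$$
Since $|p|\le q+\delta^2$, Gronwall's inequality gives $p=O(\delta^2)$. For small $\delta$, it follows that $\zeta=1$ on all of $[0,1]$, and
$$x_1=t-3+O(\delta^2),\qquad\Phi(x_1)=\delta^2\sin(t/\delta)+O(\delta^3).\tag{17}$$
The function $q$ is nondecreasing and $\dot q\ge(|\Phi|-q)/2$. Therefore
$$q(1/2)\ge\frac25\int_0^{1/2}|\Phi|\,dt=\frac{2\delta^2}{5\pi}+O(\delta^3)\ge\frac{\delta^2}{10}.$$
At $t=1$ the first components of the two references thus differ by
$$\int_0^1(q+\Phi)\,dt\ge\frac{\delta^2}{20}-O(\delta^3)\ge\frac{\delta^2}{25}.\tag{18}$$

Suppose now that a controller has $\mathcal E_1\le\delta^2/60$ for both $f_0$ and $f_\delta$. Let $x$ be a noise-free run of $f_\delta$, with input $u$. Then $x_2=1+O(\delta^2)$, $\zeta=1$, and (17) holds along this run. Let $x'$ be the response of $f_0$ to the same input, and put $\xi=x_1-x_1'$. Then
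$$\ddot\xi=\Phi'(x_1)=\frac d{dt}\Phi(x_1)+O(\delta^3),\qquad\xi(0)=\dot\xi(0)=0.$$
Two integrations and (17) give $|\xi|\le C_0\delta^3$ on $[0,1]$, with an absolute constant $C_0$.

Choose $\delta=(\bar\nu/C_0)^{1/3}$. Then $x'$ is a run of $f_0$ with measurement $y=x_1$. By (18), $\delta^2/25\le\delta^2/30+C_0\delta^3$, which is false for small $\delta$. ∎

### C. Example 2: The Largest Tolerable Noise

Let $c_1,\dots,c_{n-1}$ be the coefficients, in increasing degree, of a monic Hurwitz polynomial of degree $n-1$. Define
$$\psi=x_n+\sum_{i<n}c_ix_i,\qquad f=\psi+\operatorname{sat}_1(u)-\sum_{i<n}c_ix_{i+1},\qquad g=-\operatorname{sat}_1(2\psi).$$
Then $\dot\psi=\psi+\operatorname{sat}_1(u)$, and $x'=(x_1,\dots,x_{n-1})$ obeys a stable linear system driven by $\psi$. Assumption 1 holds with $\Sigma=\{0\}$ and $\mathcal S=\{|\psi|<1\}$.

**Proposition 2.** *Let $n\ge3$ and $0<d\le1/2$, and consider the initial states $(0,\dots,0,\pm(1-d))$. A bank with $R,M,\sigma$ independent of $d$ keeps the loop bounded whenever $\bar\nu\le kd^{n-1}$ and $\epsilon\ln(1/\epsilon)\le kd$. If $\bar\nu\ge Cd^{n-1}$, no causal controller guarantees boundedness from both states.*

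*Proof:* Let $W$ be a quadratic Lyapunov function of the unforced $x'$ system. Take $b_1=1-\psi$, $b_2=1+\psi$ and $b_3=\bar c-W(x')$. Under state feedback, $\dot b_i=b_i$ wherever $b_i\le1/2$, for $i=1,2$. For large $\bar c$, we have $\dot b_3\ge1$ wherever $|\psi|\le1$ and $b_3\le1/2$. Corollary 1 gives the first claim.

For the second, apply the controller's response to $y\equiv0$ from both initial states. Since the input is saturated, $|x_n|\le R_1$ on $[0,1]$, with $R_1$ independent of the controller and of $d$. Hence $|x_1|\le R_1t^{n-1}$. If $\bar\nu\ge R_1(2d)^{n-1}$, both solutions are runs on $[0,2d]$.

At time $2d$ their values of $\psi$ differ by $2(1-d)\exp(2d)>2$. One of them therefore has $|\psi|>1$, and it diverges under every subsequent input. ∎

### D. Example 3: Comparison with HGO and MHGO

The last example concerns sinusoidal tracking, the task used in both simulations of [1].

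**Proposition 3.** *Fix Hurwitz coefficients $l_1,\dots,l_n$. There are a tracking loop satisfying Assumption 1, with $f=u$ and with $g,h$ bounded in $x$, and an initial state with the following properties.*

*For (5) or (6), with any $\epsilon\in(0,1]$, $\gamma>0$, observer initialization and $\bar\nu\in(0,1]$, some admissible noise gives*
$$\limsup_{t\to\infty}\|x-x_r\|\ge k\big(\epsilon+\min\{1,\bar\nu/\epsilon^{n-1}\}\big)\ge k\bar\nu^{1/n}.$$
*For (7)–(8) and small $\Delta$, every admissible noise gives $\sup_{t\ge0}\|x-x_r\|\le C\Delta$.*

*Proof:* In this proof $s$ is the Laplace variable. The transfer function of (5) from $y$ to $\hat x_i$ is $s^{i-1}Q_i(\epsilon s)$, where
$$Q_i(s)=\frac{\sum_{m=i}^nl_ms^{n-m}}{s^n+l_1s^{n-1}+\dots+l_n}.$$
We have $Q_i(0)=1$, and the impulse response of $Q_i(\epsilon s)$ has an $L^1$ norm independent of $\epsilon$. Since $Q_n'(0)\ne0$, there is $\varpi\in(0,1]$ such that $|Q_n(\mathrm i\varpi\epsilon)-1|\ge k\epsilon$ for all $\epsilon\le1$.

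Generate $y_d=\sin\varpi t$ by $\dot\theta=\varpi J\theta+(1-\|\theta\|^2)\theta$, started on the unit circle, where $J$ is the planar rotation by a right angle. Then $x_d=(y_d,\dots,y_d^{(n-1)})$ and $y_d^{(n)}$ are linear functions of $\theta$. Set
$$g=y_d^{(n)}-G_0\tilde x+k_0|\tilde x_n|,\qquad\tilde x=\operatorname{sat}_{R_0}(x)-x_d.$$
Here $A-BG_0$ is Hurwitz, and $k_0>0$ is small enough that a quadratic Lyapunov function of $A-BG_0$ remains strict when the last term is included. The radius $R_0>\sqrt n+1$ is fixed below. The periodic orbit $\{x=x_d,\ \|\theta\|=1\}$ is asymptotically stable, because the unit circle attracts exponentially and the tracking error system is locally exponentially stable. Take $x(0)=x_d(0)$, so that $x_r=x_d$.

Use (5) or (6), writing $\hat x^o$ for the estimate in either case. Choose
$$\nu=\beta\epsilon^{n-1}\sin(2t/\epsilon),\qquad\beta=\min\{1,\bar\nu/\epsilon^{n-1}\}.$$
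Let $\delta=\limsup\|x-x_d\|$. We may assume $\delta\le1$. By Section III-A,
$$\hat x^o_i=Q_i(\epsilon s)\big[x_i+\nu^{(i-1)}\big]+o(1).$$
Since $|\nu^{(i-1)}|\le2^{n-1}$, the quantity $\limsup\|\hat x^o\|$ is bounded by a constant depending only on the $l_i$. Fix $R_0$ above this constant, so that the saturation is eventually inactive.

The time average of $u-y_d^{(n)}$ tends to zero, because this signal is the derivative of a bounded function. The time average of $\hat x^o-x$ also tends to zero, because $Q_i(0)=1$ and the noise is sinusoidal. Averaging the control law gives
$$k_0\limsup_{T\to\infty}\frac1T\int_0^T|\hat x^o_n-x_{d,n}|\,dt\le\|G_0\|\delta.\tag{19}$$

Up to a term that is ultimately bounded by $C\delta$, the signal $\hat x^o_n-x_{d,n}$ is a sum of two sinusoids. Their frequencies are $\varpi$ and $2/\epsilon$, and their amplitudes are
$$\varpi^{n-1}|Q_n(\mathrm i\varpi\epsilon)-1|\qquad\text{and}\qquad2^{n-1}|Q_n(2\mathrm i)|\,\beta.$$
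The frequencies are distinct. Correlating with each sinusoid shows that the mean absolute value of their sum is at least half of either amplitude. Hence (19) gives $\delta\ge k(\epsilon+\beta)$. At least one of $\epsilon$ and $\beta$ is no smaller than $\bar\nu^{1/n}$, which proves the first claim.

For the new bank, Theorem 1 applies when $\Delta$ is small, and $\theta=\theta_r$. While $\|x-x_d\|\le1$, the norm $Z$ of $x-x_d$ defined by the above Lyapunov function satisfies $\dot Z\le-\alpha Z+C\|e\|$ for some $\alpha>0$. Since $Z(0)=0$, inequality (13) gives $Z\le C\Delta$. For small $\Delta$, this bound persists for all time. ∎

## VI. Conclusions

A bank of extended HGOs with geometrically spaced gains, combined through saturated differences, keeps the loop bounded under small noise without a lower limit on $\epsilon$. It recovers state feedback trajectories with noise exponent $2/3$ for $n=2$ and $1/(n-1)$ for $n\ge3$. These exponents are optimal in the senses of Proposition 1 and Theorem 2.

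The bank needs about $\log_2(\sigma/\epsilon)$ observers, the bounds in (4), and a gain schedule tied to the starting time. Its internal states may still peak, although the estimate fed to the controller is bounded independently of $\epsilon$. The optimal constants, and the optimal rate for smoother second-order loops, are not determined here.
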